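# The exact worst-case asymptotic rate of a hybrid conjugate gradient method with exact line search

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast the hybrid conjugate gradient method IR of Abdullahi and Ahmad converges. Suppose that, with exact line search, the iterates converge to a point near which the objective is $C^2$ and at which the Hessian is positive definite with condition number $\kappa>1$. We prove that the root convergence factor is at most $\rho=s/(1-s^2)$, where $s\in(0,1)$ solves $2s-s^3=(\kappa-1)/(\kappa+1)$. For every such Hessian, a smooth strongly convex function attains the bound. As $\kappa\to\infty$, the worst-case speed-up over steepest descent tends to $2+\sqrt5$, the cube of the golden ratio. For every $\kappa>1$ we also give a smooth function on $\mathbb R^4$, not required to be convex, on which the unrestarted classical methods and their usual hybrids have a factor larger than $\rho$. In the plane, for objectives that are quadratic near the solution, IR either converges two-step superlinearly or lands exactly on a repelling zigzag.

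**Keywords:** Unconstrained optimization, hybrid conjugate gradient, rate of convergence, golden ratio, invariant measure

## INTRODUCTION

Conjugate gradient (CG) methods minimize a continuously differentiable function $f:\mathbb R^n\to\mathbb R$ by the iteration

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}, \tag{1}$$

where $g_k=\nabla f(x_k)$. The only property of the step-length $\alpha_k>0$ that we use is the strong Wolfe curvature condition

$$|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|. \tag{2}$$

The line search is called exact if $\sigma=0$. We write

$$G_k=\|g_k\|^2,\qquad D_k=\|d_k\|^2,\qquad c_k=g_k^Tg_{k-1},$$

and $\theta_k$ for the angle between $g_k$ and $g_{k-1}$.

Abdullahi and Ahmad (2017) introduced the coefficient

$$\beta_k^{IR}=\frac{(1-\max\{0,\cos\theta_k\})\,G_k}{\max\{d_{k-1}^T(d_{k-1}-g_k),\ d_{k-1}^T(g_k-g_{k-1})\}}. \tag{3}$$

It switches among four formulas, one of which, $\beta_k^{New}=G_k/d_{k-1}^T(d_{k-1}-g_k)$, they created for this hybrid. They established descent and global convergence, and reported better numerical performance than eight other hybrid and modified methods.

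Those eight methods reduce to linear CG on a convex quadratic with exact line search. IR does not, because its denominator becomes $D_{k-1}$, as in Rivaie et al. (2012), instead of $G_{k-1}$. It is therefore natural to ask what rate IR has once conjugacy is given up, and whether anything is gained in exchange.

Steepest descent with exact line search has worst-case factor $q=(\kappa-1)/(\kappa+1)$. Akaike (1959) described its limiting zigzag, and de Klerk et al. (2017) proved the bound for smooth strongly convex functions. They also treated directions within a given angle of $-g_k$, but the resulting factor is never smaller than $q$.

Classical CG methods converge $n$-step quadratically on sufficiently smooth functions when restarted periodically (Cohen, 1972). Without restarts they may converge only linearly, even inside a region where $f$ is quadratic (Crowder and Wolfe, 1972; Powell, 1976). Das Gupta et al. (2023) obtained non-asymptotic bounds for the Fletcher–Reeves (FR) and Polak–Ribière–Polyak (PRP) methods, with examples on which neither improves on steepest descent. Exact worst-case asymptotic rates were found recently for the Barzilai–Borwein method (Yang and Yuan, 2026) and for Nesterov's method (Pokutta and Stellato, 2026). We know of no published bound below $q$ for IR, and of no sharp rate for a coefficient with denominator $D_{k-1}$.

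Let $\varphi=(1+\sqrt5)/2$. The function $2x-x^3$ increases from $0$ to $1$ on $[0,1/\varphi]$ and is at least $1$ on $[1/\varphi,1]$. For $\kappa>1$ we may thus define $s\in(0,1/\varphi)$, $\rho$ and $b$ by

$$2s-s^3=q,\qquad \rho=\frac{s}{1-s^2},\qquad b=\rho s. \tag{4}$$

Since $q-s=s(1-s^2)$ and $1-qs=(1-s^2)^2$, we have

$$\rho=\frac{q-s}{1-qs},\qquad \frac{1+\rho}{1-\rho}\cdot\frac{1+s}{1-s}=\kappa. \tag{5}$$

Our main result is that $\rho$ is the exact worst-case root convergence factor of IR, with exact line search, at a nondegenerate minimizer. By Eq. (5),

$$\rho=1-\frac{2\varphi^3+o(1)}{\kappa}\qquad(\kappa\to\infty).$$

The coefficients $\alpha_k,\beta_k$ are not known to converge, so the proof works with invariant measures of the normalized iteration. This point of view is taken from the study of gradient methods (Akaike, 1959; Pronzato et al., 2000). The main new step is a sign law for the extreme eigencomponents, which we derive from an identity of Christoffel–Darboux type (Szegő, 1939).

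Section 2 states the algorithm and proves the sign law. Section 3 proves the rate and its sharpness. Section 4 compares IR with the classical methods and treats the plane.

## ALGORITHM AND ITS SIGN PROPERTIES

**Algorithm 1**

1. Choose $x_0$, and put $d_0=-g_0$ and $k=0$.
2. Stop if $g_k=0$.
3. Find $\alpha_k>0$ satisfying Eq. (2), and put $x_{k+1}=x_k+\alpha_kd_k$.
4. Form $d_{k+1}$ from Eq. (1) and Eq. (3), increase $k$ by one and return to step 2.

Let $A$ be symmetric positive definite, with extreme eigenvalues $\mu<L$ and $\kappa=L/\mu$. Exact line search gives $g_k^Td_k=-G_k$, and hence $D_k\ge G_k$. Where $f$ is quadratic with Hessian $A$, Algorithm 1 therefore becomes

$$
\begin{gathered}
g_{k+1}=g_k+\alpha_kAd_k,\qquad d_k=-g_k+\beta_kd_{k-1},\qquad g_{k+1}^Td_k=0,\\
\beta_k=(1-\max\{0,\cos\theta_k\})\,G_k/D_{k-1}.
\end{gathered}\tag{6}
$$

We study solutions of Eq. (6) with all $g_k\ne0$, without imposing an initial condition. They satisfy $\alpha_k=G_k/d_k^TAd_k>0$. Put

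$$\gamma_k=\frac{\beta_kG_{k-1}}{G_k}\in[0,1],\qquad W_k=-\frac{c_k}{\alpha_{k-1}G_{k-1}}.$$

**Lemma 1.** *Every solution of Eq. (6) satisfies*

$$\frac{c_{k+1}}{\alpha_k}=\frac{\beta_k}{\alpha_{k-1}}\bigl(c_k-(1-\gamma_k)G_k\bigr), \tag{7}$$

*or equivalently*

$$W_{k+1}=\gamma_kW_k+(1-\gamma_k)\beta_k/\alpha_{k-1}. \tag{8}$$

**Proof.** We compute $d_k^TAd_{k-1}$ in two ways:

$$\alpha_{k-1}d_k^TAd_{k-1}=d_k^T(g_k-g_{k-1})=-G_k+c_k+\beta_kG_{k-1},$$

$$\alpha_k\beta_kd_{k-1}^TAd_k=(d_k+g_k)^T(g_{k+1}-g_k)=c_{k+1}.$$

Comparing them gives Eq. (7). Dividing by $-G_k$ gives Eq. (8). ∎

Define the normalized state by

$$\zeta_k=(\hat g_k,\hat d_k,\alpha_k,\beta_k,r_k),\qquad \hat g_k=\frac{g_k}{\|g_k\|},\quad \hat d_k=\frac{d_k}{\|g_k\|},\quad r_k=\frac{\|g_{k+1}\|}{\|g_k\|}.$$

A *stationary orbit* is a random solution of Eq. (6), indexed by $k\in\mathbb Z$, such that $(\zeta_k)$ is uniformly bounded, stationary and ergodic, and $\mathbb E\log r_0>-\infty$. For a positive random variable $X$ we write $\langle X\rangle=\exp\mathbb E\log X$. The *rate* of the orbit is $\bar r=\langle r_0\rangle$.

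Statements about stationary orbits hold almost surely. We use Birkhoff's ergodic theorem and the ergodic decomposition in their standard forms (Walters, 1982).

The next lemma shows that a stationary orbit uses only the branch $\beta_k^{New}$.

**Lemma 2.** *On a stationary orbit, $c_k\le0$ and*

$$\beta_k=\frac{G_k}{D_{k-1}}>0,\qquad D_k=(1+\beta_k)G_k,\qquad \gamma_k=\frac1{1+\beta_{k-1}}. \tag{9}$$

*Moreover, $\log\beta_0$ is integrable and*

$$\bar r^2=\langle\beta_0\rangle\langle1+\beta_0\rangle. \tag{10}$$

**Proof.** Let $W_k^-=\max\{0,-W_k\}$. By Eq. (8), $W_{k+1}^-\le\gamma_kW_k^-\le W_k^-$. The two outer terms have the same distribution, so they are equal. If $W_k^->0$, then $\cos\theta_k>0$ and so $\gamma_k<1$, a contradiction. Hence $c_k\le0$.

Eq. (9) now follows from Eq. (6) and $D_k=G_k+\beta_k^2D_{k-1}$. It gives $r_{k-1}^2=\beta_k(1+\beta_{k-1})$, which proves the remaining claims. ∎

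Fix an orthonormal eigenbasis of $A$. For a basis vector $v$ with eigenvalue $\lambda$, the components $P_k=v^Tg_k$ and $Q_k=-v^Td_k$ satisfy

$$P_{k+1}=P_k-\alpha_k\lambda Q_k,\qquad Q_k=P_k+\beta_kQ_{k-1}. \tag{11}$$

By ergodicity, the event that $P_k=0$ for all $k$ has probability zero or one. We call $v$ *active* if the probability is zero. All $g_k$ and $d_k$ lie in the span $S$ of the active vectors. Let $\mu'$ and $L'$ be the least and greatest eigenvalues of $A$ on $S$.

**Lemma 3.** *On a stationary orbit, let $v$ be active with eigenvalue $\lambda$. If $\lambda=L'$, then $Q_kQ_{k+1}<0$ for all $k$. If $\lambda=\mu'$, then $Q_kQ_{k+1}>0$ for all $k$. In particular, $\mu'<L'$.*

**Proof.** Since $\beta_k>0$, Eq. (11) can be solved in both directions. If two consecutive $P_k$ vanished, then all would vanish, so this does not happen.

Define $B_k$ for $k\in\mathbb Z$ by $B_0=1$ and $B_k=\beta_kB_{k-1}$, and put $h_k=G_k/B_k$. Then $h_{k-1}=\gamma_kh_k$. By Eq. (9) and Birkhoff's theorem, $h_k$ is increasing and tends to zero exponentially as $k\to-\infty$. Put

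$$\omega_k=\frac{P_{k+1}g_k-P_kg_{k+1}}{\alpha_kB_k},\qquad X_{k+1}=\frac{P_{k+1}P_k}{\alpha_kB_k},\qquad Y_{k+1}=\frac{P_{k+1}^2}{\alpha_kB_k}.$$

All three are $O(h_k)$, because $r_k$ and $1/\alpha_k\le L(1+\beta_k)$ are bounded. The series

$$K_k=\sum_{j\le k}\frac{P_jg_j}{B_j}\in S$$

converges, since its $j$th term has norm at most $h_j$.

By Eq. (6) and Eq. (11),

$$-B_k\omega_k=P_kAd_k+\lambda Q_kg_k=P_{k+1}Ad_k+\lambda Q_kg_{k+1}.$$

Use the first expression at index $k$ and the second at index $k-1$. This gives $\omega_k-\omega_{k-1}=(A-\lambda I)P_kg_k/B_k$, and summation yields

$$(A-\lambda I)K_k=\omega_k. \tag{12}$$

Let $J_k=K_k^T(A-\lambda I)K_k$. By Eq. (12) and then Eq. (7),

$$
\begin{aligned}
J_k-J_{k-1}&=\frac{P_k}{B_k}\,g_k^T(\omega_k+\omega_{k-1})\\
&=h_k(X_{k+1}-X_k)+\frac{P_k^2}{B_k}\left(\frac{c_k}{\alpha_{k-1}B_{k-1}}-\frac{c_{k+1}}{\alpha_kB_k}\right)\\
&=h_k(X_{k+1}-X_k)+(h_k-h_{k-1})Y_k.
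\end{aligned}
$$

In terms of $Z_k=X_{k+1}-J_k/h_k$, this reads

$$h_kZ_k=h_{k-1}Z_{k-1}+(h_k-h_{k-1})(X_k-Y_k).$$

Since $h_kZ_k\to0$ as $k\to-\infty$, summation shows that $Z_k=O(h_k)$. We have obtained

$$\lim_{k\to-\infty}Z_k=0,\qquad Z_{k+1}-Z_k=(1-\gamma_{k+1})\left(\frac{J_k}{h_k}-Y_{k+1}\right). \tag{13}$$

**Case I: $\lambda=L'$.** Here $J_k\le0$. By Eq. (13), $Z_{k+1}\le Z_k$, strictly if $P_{k+1}\ne0$. Hence $Z_k<0$ for all $k$, and $X_{k+1}=Z_k+J_k/h_k<0$. Thus $P_k$ alternates in sign, and so does $Q_k=(P_k-P_{k+1})/(\alpha_k\lambda)$.

**Case II: $\lambda=\mu'$.** Here $A-\lambda I$ is positive semidefinite on $S$. Eq. (12) gives $d_k^T(A-\lambda I)K_k=-P_{k+1}h_k/\alpha_k$. By the Cauchy–Schwarz inequality,

$$\frac{P_{k+1}^2h_k^2}{\alpha_k^2}\le J_k\left(\frac{G_k}{\alpha_k}-\lambda D_k\right).$$

Therefore $J_k\ge h_kY_{k+1}$, strictly if $P_{k+1}\ne0$. By Eq. (13), $Z_k>0$ for all $k$. It follows that

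$$\lambda P_{k+1}Q_k/B_k=X_{k+1}-Y_{k+1}\ge Z_k>0,$$

and so $Q_{k+1}Q_k=P_{k+1}Q_k+\beta_{k+1}Q_k^2>0$. ∎

## RATE OF CONVERGENCE

**Assumption (1)**

I. The function $f$ is $C^2$ near a point $x^*$, with $\nabla f(x^*)=0$ and $\nabla^2f(x^*)=A$.

II. The iteration does not terminate, and $x_k\to x^*$.

Under this assumption the root convergence factor is

$$R=\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}=\limsup_{k\to\infty}\|g_k\|^{1/k}.$$

We first bound the rate of stationary orbits, and then transfer the bound to Algorithm 1.

**Lemma 4.** *Every stationary orbit has rate $\bar r\le\rho$.*

**Proof.** Let $u_k=Q_k/Q_{k-1}$ for an active vector with eigenvalue $\mu'$, and $\eta_k=-Q_k/Q_{k-1}$ for one with eigenvalue $L'$. Both sequences are stationary, and they are positive by Lemma 3. Eliminating $P_k$ from Eq. (11) gives

$$u_{k+1}+\frac{\beta_k}{u_k}=1+\beta_{k+1}-\alpha_k\mu',\qquad \eta_{k+1}+\frac{\beta_k}{\eta_k}=\alpha_kL'-1-\beta_{k+1}. \tag{14}$$

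The right sides are bounded by a constant $C$. Hence $u_k,\eta_k\in[\beta_k/C,C]$, and their logarithms are integrable.

The sequence $\Phi_k=\log(|Q_k|/\|g_k\|)$ for $\mu'$ is finite and stationary, so

$$\frac1k\sum_{j=1}^k(\log u_j-\log r_{j-1})=\frac{\Phi_k-\Phi_0}{k}\to0$$

in probability. Birkhoff's theorem gives $\langle u_0\rangle=\bar r$. In the same way, $\langle\eta_0\rangle=\bar r$.

Put

$$p=\frac{L'}{L'+\mu'},\qquad U_k=u_k^p\eta_k^{1-p},\qquad a_k=\frac{\beta_k}{U_k},\qquad \bar a=\langle a_0\rangle.$$

Then $\langle U_0\rangle=\bar r$. By Eq. (10),

$$\bar r=\bar a\,\langle1+\beta_0\rangle,\qquad \bar a^2=\frac{\langle\beta_0\rangle}{\langle1+\beta_0\rangle}<1. \tag{15}$$

Add the two equations in Eq. (14) with weights $p$ and $1-p$. The step-length cancels. Since $2p-1\le q$, the weighted arithmetic–geometric mean inequality gives $U_{k+1}+a_k\le q(1+\beta_{k+1})$, that is,

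$$U_{k+1}(1-qa_{k+1})\le q-a_k. \tag{16}$$

If $a_k\ge q$, then Eq. (16) forces $a_j\ge1/q$ for all $j>k$. This is excluded by $\bar a<1$ and Birkhoff's theorem. Hence $0<a_k<q$.

The map $M(x)=(q-x)/(1-qx)$ is a decreasing bijection of $(0,q)$ onto itself. It satisfies $M(s)=\rho$ and

$$1-M(x)M(y)=\frac{(1-q^2)(1-xy)}{(1-qx)(1-qy)}. \tag{17}$$

Let $w_k=M(a_k)$. From Eq. (16) we get

$$U_{k+1}\le w_k\,\frac{1-qa_k}{1-qa_{k+1}},\qquad 1+\beta_{k+1}\le\frac{1-a_ka_{k+1}}{1-qa_{k+1}}. \tag{18}$$

The first inequality shows that $\log w_0$ is integrable and that $\bar w=\langle w_0\rangle\ge\bar r$. As a function of $\log x$, the quantity $\log M(x)$ has second derivative

$$qx\left[(1-qx)^{-2}-(q-x)^{-2}\right]<0.$$

Jensen's inequality therefore gives

$$\bar r\le\bar w\le M(\bar a). \tag{19}$$

For $0<X<1$ we have $\langle1-X\rangle\le1-\mathbb EX\le1-\langle X\rangle$. Combining this with the second inequality in Eq. (18) and with Eq. (17),

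$$\langle1+\beta_0\rangle^2\le\frac{\langle1-a_0a_1\rangle^2}{\langle1-qa_0\rangle^2}=\frac{\langle1-a_0a_1\rangle\langle1-w_0w_1\rangle}{1-q^2}\le\frac{(1-\bar a^2)(1-\bar w^2)}{1-q^2}. \tag{20}$$

Suppose that $\bar r>\rho$. By Eq. (19), $\bar w>\rho$ and $\bar a<s<1/\sqrt2$. The function $x^2(1-x^2)$ increases on $[0,1/\sqrt2]$, so Eq. (15) and Eq. (20) give

$$\bar r^2\le\frac{\bar a^2(1-\bar a^2)(1-\bar w^2)}{1-q^2}<\frac{s^2(1-s^2)(1-\rho^2)}{1-q^2}=\rho^2.$$

The last equality uses $1-\rho^2=(1-q^2)/(1-s^2)^3$, which is Eq. (17) at $x=y=s$. This is a contradiction. ∎

**Lemma 5.** *Let Assumption (1) hold for Algorithm 1 with $\sigma\le1/5$. For all large $k$, the state $\zeta_k$ lies in a compact set $\mathcal K$ that depends only on $A$.*

**Proof.** Put $\delta_k=-g_k^Td_k$, so that $\delta_0=G_0$. The numerator in Eq. (3) lies in $[0,G_k]$. If $\delta_{k-1}>0$, the denominator is at least $(1-\sigma)\delta_{k-1}$, and

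$$|\delta_k-G_k|=\beta_k|g_k^Td_{k-1}|\le\frac{\sigma}{1-\sigma}G_k\le\frac14G_k.$$

By induction, $\delta_k\ge\frac34G_k$ for all $k$. Hence $\|d_k\|\ge\frac34\|g_k\|$ and $\delta_k\le\frac43D_k$. The denominator of $\beta_{k+1}$ is thus at least $D_k-\sigma\delta_k\ge D_k/2$, and

$$0\le\beta_{k+1}\le2G_{k+1}/D_k. \tag{21}$$

For large $k$ we have $g_{k+1}-g_k=\alpha_kA_kd_k$, where $A_k$ is the mean Hessian on $[x_k,x_{k+1}]$ and $A_k\to A$. Once the spectrum of $A_k$ lies in $[\mu/2,2L]$, Eq. (2) gives

$$\tfrac\mu2\alpha_kD_k\le(1+\sigma)\delta_k\le\tfrac65\|g_k\|\|d_k\|.$$

This bounds $\alpha_k\|d_k\|/\|g_k\|$, and hence $\alpha_k$ and $r_k$. Eq. (21) then bounds $\beta_{k+1}$ and $\|\hat d_{k+1}\|\le1+2\|g_{k+1}\|/\|d_k\|$. ∎

**Theorem 1.** *Let Assumption (1) hold for Algorithm 1. With exact line search, $R\le\rho$. More generally, for each $\varepsilon>0$ there is $\sigma_0>0$, depending only on $A$ and $\varepsilon$, such that $R\le\rho+\varepsilon$ whenever $\sigma\le\sigma_0$.*

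**Proof.** The second statement implies the first. Suppose it fails for some $\varepsilon$. Then for each $m\ge5$ there are a function and a run satisfying Assumption (1), with $\sigma=1/m$ and $R>\rho+\varepsilon$.

For this run, choose $k_m$ so that $\zeta_k\in\mathcal K$ and $\|A_k-A\|\le1/m$ for all $k\ge k_m$. Then choose $N_m\ge m$ with

$$\|g_{k_m+N_m}\|\ge(\rho+\varepsilon)^{N_m}\|g_{k_m}\|.$$

Consider the point $(\zeta_{k_m+\max\{j,0\}})_{j\in\mathbb Z}$ of the compact space $\mathcal K^{\mathbb Z}$. Let $\nu_m$ be the average of the unit masses at its shifts by $0,\dots,N_m-1$. A subsequence of $\nu_m$ converges weakly to a probability measure $\nu$, which is shift invariant because $N_m\to\infty$. Since $\log r_0$ is upper semicontinuous and bounded above,

$$\int\log r_0\,d\nu\ge\log(\rho+\varepsilon). \tag{22}$$

On the support of $\nu_m$ we have $\|\hat g_0\|=1$, and the following relations hold up to an error $O(1/m)$:

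$$r_0\hat g_1=\hat g_0+\alpha_0A\hat d_0,\qquad r_0(\hat d_1+\hat g_1)=\beta_1\hat d_0,\qquad r_0\hat g_1^T\hat d_0=0,$$

$$\beta_1\max\{\hat d_0^T(\hat d_0-r_0\hat g_1),\ \hat d_0^T(r_0\hat g_1-\hat g_0)\}=r_0^2\bigl(1-\max\{0,\hat g_1^T\hat g_0\}\bigr).$$

All these expressions are continuous. Hence the relations and their shifts hold exactly, $\nu$-almost surely.

By the ergodic decomposition, some ergodic measure also has this property and satisfies Eq. (22). Under that measure all $r_k$ are positive. Setting $\|g_0\|=1$ and $\|g_{k+1}\|=r_k\|g_k\|$ for $k\in\mathbb Z$ produces a stationary orbit of rate at least $\rho+\varepsilon$. This contradicts Lemma 4. ∎

**Theorem 2.** *For every $A$ with $\kappa>1$ there are a strongly convex $C^\infty$ function $f$ with Lipschitz gradient, equal to $\frac12x^TAx$ near $x^*=0$, and a starting point such that Algorithm 1 with exact line search has $\beta_k=b$ and $\|g_{k+1}\|=\rho\|g_k\|$ for all $k\ge1$. In particular, $R=\rho$.*

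**Proof.** Let $v_1,v_2$ be unit eigenvectors for $\mu,L$. By Eq. (5), there is $\alpha>0$ with

$$\alpha\mu=(1-\rho)(1-s),\qquad \alpha L=(1+\rho)(1+s).$$

For $k\in\mathbb Z$ define

$$d_k=-\rho^k\left(\sqrt{1+s}\,v_1+(-1)^k\sqrt{1-s}\,v_2\right),$$

$$\tilde g_k=-d_k+bd_{k-1}=\rho^k\left((1-s)\sqrt{1+s}\,v_1+(-1)^k(1+s)\sqrt{1-s}\,v_2\right).$$

Direct substitution gives

$$\tilde g_{k+1}=\tilde g_k+\alpha Ad_k,\qquad \tilde g_{k+1}^Td_k=0,\qquad \tilde g_{k+1}^T\tilde g_k<0,\qquad \|\tilde g_{k+1}\|^2=b\|d_k\|^2.$$

Also $d_j^Td_k>0$ for all $j,k$.

Put $x_k=A^{-1}\tilde g_k$, so that $x_{k+1}=x_k+\alpha d_k$ and $x_k\to0$. The affine function $\ell(x)=-d_{-1}^T(x-x_1)$ decreases strictly along this sequence. Thus $\ell(x_0)>0$, $\ell(x_k)\le0$ for $k\ge1$, and $\ell(0)<0$.

Choose a convex $C^\infty$ function $\chi$ with bounded second derivative, vanishing on $(-\infty,0]$, such that $\chi'(\ell(x_0))=b$. Let

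$$f(x)=\tfrac12x^TAx+\chi(\ell(x)).$$

Then $\nabla f(x_0)=\tilde g_0-bd_{-1}=-d_0$, and $\nabla f(x_k)=\tilde g_k$ for $k\ge1$. By strict convexity, exact line search from $x_k$ along $d_k$ returns $x_{k+1}$. We have $c_1=0$ and $c_k<0$ for $k\ge2$, so Eq. (3) gives $\beta_k=b$. Algorithm 1 started at $x_0$ therefore generates this sequence. ∎

On this run IR is a heavy-ball iteration (Polyak, 1964), and the momentum $b$ that it selects tends to $1/\varphi$ as $\kappa\to\infty$.

## COMPARISON WITH OTHER METHODS

We call a formula for $\beta_k$ *classical* if it equals $G_k/G_{k-1}$ whenever

$$g_k^Tg_{k-1}=g_k^Td_{k-1}=0,\qquad g_{k-1}^Td_{k-1}=-G_{k-1}. \tag{23}$$

The FR, PRP, Hestenes–Stiefel, Dai–Yuan, conjugate descent and Liu–Storey formulas are classical. So are the eight formulas that Abdullahi and Ahmad (2017) tested against IR, namely HSDY, LSDY, LSCD, JHJ, N, WYL, MFR and MDY.

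One example serves for all of them. It follows the idea of Crowder and Wolfe (1972) of entering a quadratic region with a direction other than $-g_k$.

**Theorem 3.** *For every $\kappa>1$ there are a function $f\in C^\infty(\mathbb R^4)$, not required to be convex, and a starting point with the following properties. The function is quadratic near its unique global minimizer, with condition number $\kappa$. For every classical formula, the iteration in Eq. (1) with global line minimization converges to this minimizer with*

$$R=\tau:=\frac{q}{\sqrt{2-q^2}}>\rho.$$

**Proof.** Identify $\mathbb R^4$ with $\mathbb C^2$. Choose $z_1$ with modulus $\tau$ and real part $y=\tau\sqrt{(1+\tau^2)/2}$, and put $z_2=-z_1$. Let $A$ multiply the $j$th coordinate by $|1-z_j|^2=1+\tau^2\mp2y$. Its condition number is $\kappa$, because $2y/(1+\tau^2)=q$. Define

$$\tilde g_k=(z_1^k,z_2^k),\qquad \tilde d_k=-\left(\frac{z_1^k}{1-\bar z_1},\frac{z_2^k}{1-\bar z_2}\right),\qquad x_k=A^{-1}\tilde g_k.$$

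Then $x_{k+1}=x_k+\tilde d_k$, $\tilde d_k=-\tilde g_k+\tau^2\tilde d_{k-1}$ and $\tilde g_{k+1}^T\tilde g_k=0$. Moreover,

$$-\tau^{-2k}\tilde g_{k+1}^T\tilde d_k=\frac{y-\tau^2}{1+\tau^2-2y}-\frac{y+\tau^2}{1+\tau^2+2y}=0.$$

It follows that $-\tilde g_0^T\tilde d_0=\|\tilde g_0\|^2=(1-\tau^2)\|\tilde d_0\|^2$.

Let $e=-(1-\tau^2)\tilde d_0-\tilde g_0$, and let $\chi$ be a smooth function supported in the unit ball with $\chi(0)=1$. Put

$$f(x)=\tfrac12x^TAx+\chi\bigl((x-x_0)/\epsilon\bigr)\,e^T(x-x_0).$$

For small $\epsilon$, both $f$ and $\frac12x^TAx$ exceed $\frac12x_1^TAx_1$ on the $\epsilon$-ball about $x_0$. Hence $0$ is the unique global minimizer of $f$, and $x_{k+1}$ is its unique minimizer on the line $x_k+\mathbb R\tilde d_k$ for each $k\ge0$.

We have $d_0=-g_0=(1-\tau^2)\tilde d_0$. Eq. (23) holds at $k=1$ and gives $\beta_1=\tau^2/(1-\tau^2)$, so $d_1=\tilde d_1$. By induction, $\beta_k=\tau^2$ and $d_k=\tilde d_k$ for $k\ge2$. Thus $R=\tau$.

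Since $q^2=2\tau^2/(1+\tau^2)$, the inequality $\tau>\rho$ is equivalent to

$$(2-s^2)^2(1-s^2+s^4)>2.$$

Both factors decrease on $[0,1/\varphi]$, and their product equals $2$ at $s=1/\varphi$. ∎

Since $\tau=1-(4+o(1))/\kappa$, the speed-up over steepest descent on this example tends to $2$, against a guaranteed $\varphi^3\approx4.236$ for IR. Table 1 evaluates the formulas. The comparison concerns arbitrary starting points and no restarts. It makes no claim about restarted methods, or about runs started inside the quadratic region.

**Table 1** Root convergence factors with exact line search

| $\kappa$ | Steepest descent, worst case $q$ | Classical formulas, example $\tau$ | IR, worst case $\rho$ | $\log\rho/\log q$ |
|---|---|---|---|---|
| 10 | 0.8182 | 0.7093 | 0.5771 | 2.74 |
| 100 | 0.9802 | 0.9615 | 0.9240 | 3.95 |
| 1000 | 0.9980 | 0.9960 | 0.9916 | 4.20 |

Powell (1976) showed that CG on a convex quadratic, started along an arbitrary downhill direction, either terminates or converges only linearly. In the plane IR behaves differently. It resembles the Barzilai–Borwein method, whose linearly convergent planar orbit is exceptional (see Yang and Yuan, 2026).

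**Theorem 4.** *Let $n=2$, let Assumption (1) hold for Algorithm 1 with exact line search, and let $f$ be quadratic near $x^*$. Then either $\|g_{k+2}\|/\|g_k\|\to0$, or $\beta_k=b$ and $\|g_{k+1}\|=\rho\|g_k\|$ for all large $k$.*

**Proof.** Take $k$ large, so that Eq. (6) and Lemma 5 apply. We write $\asymp$ for equality up to positive constant factors, so that $D_k\asymp G_k$ and $\alpha_k\asymp1$.

Let $\psi_k$ be the angle between $d_k$ and $-g_k$. It is bounded away from $\pi/2$, since $\cos^2\psi_k=G_k/D_k$. In the plane, $g_k\perp d_{k-1}$ implies $|\cos\theta_k|=\sin\psi_{k-1}$. Consequently

$$\beta_k\asymp G_k/G_{k-1},\qquad \sin^2\psi_k=\beta_k^2D_{k-1}/D_k\asymp\beta_k.$$

The first alternative is therefore equivalent to $\beta_k\beta_{k-1}\to0$. By Eq. (8), one of the following cases occurs.

**Case I: $W_k<0$ for all large $k$.** Since $\gamma_k\le\cos^2\psi_{k-1}$, Eq. (8) gives

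$$W_{k+1}-W_k\ge\beta_k\sin^2\psi_{k-1}/\alpha_{k-1}\asymp\beta_k\beta_{k-1}.$$

Thus $\sum\beta_k\beta_{k-1}<\infty$, and the first alternative holds.

**Case II: $W_k\ge0$ for all large $k$.** Now Eq. (9) holds, and

$$\beta_k=\tan^2\psi_k,\qquad \gamma_k=\cos^2\psi_{k-1},\qquad W_k=\tan\psi_k\tan\psi_{k-1}/\alpha_{k-1}.$$

For $V_k=W_k\cos\psi_{k-1}$, Eq. (8) becomes

$$V_{k+1}=V_k\cos(\psi_k-\psi_{k-1}).$$

If $V_k\to0$, the first alternative holds. Otherwise $V_k$ has a positive limit. Then $\psi_k$ is bounded away from zero, $\psi_k-\psi_{k-1}\to0$, and $\alpha_k/\alpha_{k-1}\to1$. We show that the second alternative follows.

Identify the plane with $\mathbb C$ so that $Ad=\frac{L+\mu}2(d-q\bar d)$. Write $g_k=it_kd_{k-1}$ with $t_k$ real, and let $\xi_k=2\arg d_k$ modulo $2\pi$. Then

$$t_k^2=\beta_k,\qquad d_k=t_k(t_k-i)d_{k-1},\qquad g_k=\frac{-1+it_k}{1+t_k^2}\,d_k.$$

Eq. (6) becomes the odd map $(t_{k+1},\xi_{k+1})=F(t_k,\xi_k)$ given by

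$$t'=\frac{t+H(\xi)}{1+t^2},\qquad \xi'=\xi+\pi+2\arctan t',\qquad H(\xi)=\frac{q\sin\xi}{1-q\cos\xi}. \tag{24}$$

The $t_k$ alternate in sign, because $c_{k+1}=D_kt_kt_{k+1}/(1+t_k^2)<0$.

Let $(-\tan\psi,\xi)$, with $0<\psi<\pi/2$, be a limit point of the states with $t_k<0$. Its image has $t'=\tan\psi$. Since

$$1/\alpha_k=\tfrac{L+\mu}2(1+t_k^2)(1-q\cos\xi_k),$$

it also has $\cos\xi'=\cos\xi$. Eq. (24) excludes $\xi'=\xi$, so $\xi'=-\xi$ and $\xi\equiv\pi/2-\psi$ modulo $\pi$.

The first part of Eq. (24) reads $H(\xi)=\tan\psi\,(2+\tan^2\psi)>0$. Thus $\xi=\pi/2-\psi$, and this equation simplifies to $q=2\sin\psi-\sin^3\psi$. Hence $\sin\psi=s$, and the limit point is unique.

The states $\pm(t_k,\xi_k)$, signed to have negative first coordinate, therefore form an orbit of $-F$ converging to this fixed point. There $t^2=b$ and $H'(\xi)=-qs/(1-s^2)^3$, so

$$\det DF=\Delta:=\frac{1+2b}{1+b}>1,\qquad \operatorname{tr}DF=1+\Delta-2q\rho\in(0,1+\Delta).$$

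Both eigenvalues lie outside the unit circle, so $-F$ is locally expanding in a suitable norm. An orbit can converge to such a fixed point only by reaching it. Hence $\beta_k=b$ and $r_k^2=b(1+b)=\rho^2$ for all large $k$. ∎

## CONCLUSION

With exact line search, the worst-case root convergence factor of IR at a nondegenerate minimizer is the number $\rho$ of Eq. (4), in every dimension $n\ge2$ and for every $\kappa>1$. It is determined by the branch $\beta_k^{New}$ alone. It is smaller than the factor of steepest descent, and smaller than a factor that every unrestarted classical formula attains on a smooth function in dimension four. By Theorem 1, these advantages persist when IR uses a sufficiently accurate strong Wolfe search, although our proof gives no explicit value of $\sigma_0$.

The function in Theorem 2 agrees with a quadratic at every iterate except the first. We have not determined whether $\rho$ is also attained on a globally quadratic function with $d_0=-g_0$.
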